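\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Jsp}{J_{\mathrm{sp}}}
\newcommand{\Jlr}{J_{\mathrm{lr}}}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}

\title{Testing two-block models above the Kesten--Stigum threshold:\\
a sharp conditional computational gap\\ for degrees at least $n^{1/2+\varepsilon}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider testing an \ER{} graph with $n$ nodes and edge probability $p$ against a symmetric two-block stochastic block model, when $d=np(1-p)\to\infty$ and the signal-to-noise ratio $t$ is fixed.
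For $t<1$, Banerjee and Ma showed that a polynomial time test matches the likelihood ratio test if the degree grows fast enough.
We study $t>1$, where the best type II error at a fixed level is exponentially small in $n$.
For every growth rate of $d$, a semidefinite test that does not use $t$ attains the error exponent $\Jsp(t)=\frac14(t-1)(t-3)+\frac12\log t$, while the likelihood ratio test attains a strictly larger one.
Our main result is that no polynomial time test improves on $\Jsp(t)$, under two conditions.
The first is that $d\ge n^c$ for some $c>1/2$.
The second is the conjectured hardness of detecting a two-component Gaussian mixture with unknown covariance from subquadratically many samples.
Under these conditions the two-block model has a statistical--computational gap at every $t>1$, and both of its ends are determined exactly.
The proof rests on a polynomial time coupling that places a given Gaussian subspace at a prescribed position in the spectrum of an \ER{} graph.
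\end{abstract}

\section{Introduction}

The symmetric stochastic block model with two blocks is the standard example of a high-dimensional problem in which computation appears to cost nothing.
Its thresholds for detection, weak recovery and exact recovery are all reached by polynomial time algorithms; see \cite{MNS15,Mas,MNS18} and the survey \cite{Abbe}.
Computational gaps are usually associated with models that have more blocks or unbalanced blocks.

Let $\mathcal G_1(n,p)$ be the \ER{} graph.
In $\mathcal G_2(n,p_n,q_n)$ the nodes receive independent uniform labels $\sigma_i\in\{\pm1\}$.
Pairs are then joined independently, with probability $p_n$ if their labels agree and $q_n$ otherwise.
Given the adjacency matrix $A$, and with $p=(p_n+q_n)/2$, we test
\begin{equation}\label{eq:test}
H_0: A\sim\mathcal G_1(n,p)\qquad\text{vs.}\qquad H_1: A\sim\mathcal G_2(n,p_n,q_n).
\end{equation}
Throughout the paper,
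\begin{equation}\label{eq:t}
d:=np(1-p)\to\infty\qquad\text{and}\qquad t:=\frac{n|p_n-q_n|}{2\sqrt d}\quad\text{is fixed}.
\end{equation}
The hypotheses are contiguous for $t<1$ and asymptotically singular for $t>1$ \cite{Ban}.
The value $t=1$ is the Kesten--Stigum threshold.

Banerjee and Ma \cite{BM} asked a question that is finer than the location of a threshold: can a polynomial time test have the same \emph{power} as the likelihood ratio test?
For $t<1$, under a growth condition on the degree, they showed that a linear spectral statistic does.
For $t>1$ they gave consistent adaptive tests.
Consistency, however, does not say how a test compares with the likelihood ratio test.
As in Stein's lemma, consistent tests of a fixed level are compared through the exponential rate of their type II errors.
This leaves two questions.
\begin{itemize}
\item Can a polynomial time test attain the error exponent of the likelihood ratio test when $t>1$?
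\item If not, what is the best exponent attainable in polynomial time, and can one test attain it for all $t$?
\end{itemize}

\subsection{Main contributions}

Let $\mathcal P(t)$ be the free energy of the Sherrington--Kirkpatrick (SK) model, defined in \eqref{eq:SK}, and put
\begin{equation}\label{eq:J}
\Jlr(t)=\frac{t^2}{4}-\mathcal P(t),\qquad
\Jsp(t)=\frac{t^2}{4}-t+\frac34+\frac12\log t=\int_1^t\frac{(u-1)^2}{2u}\,du .
\end{equation}
The following statements hold for every fixed $t>1$.
\begin{enumerate}
\item Suppose $d\ge n^c$ for some $c>1/2$.
We turn any test of level $\alpha<1$ whose exponent exceeds $\Jsp(t)$ into an algorithm that detects a mixture of two Gaussians in $\RR^m$ from $m^{2-\Omega(1)}$ samples, with polynomial overhead.
That problem is conjectured to be hard (Assumption \ref{ass}).
If it is, then $\Jsp(t)$ is exactly the best exponent of polynomial time tests (Theorem \ref{thm:main}).
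This is our main result.

\item Whenever $d\to\infty$, a single semidefinite test, which uses $p$ but not $t$, has vanishing size and exponent at least $\Jsp(t)$.
If $d$ grows polynomially, so does the largest eigenvalue test.

\item Whenever $d\to\infty$, the likelihood ratio test has exponent $\Jlr(t)$, and $\Jlr(t)>\Jsp(t)$.
Under the conditions of item 1, every polynomial time test of a fixed level therefore misses the communities exponentially more often than the likelihood ratio test does.
\end{enumerate}
So, under those conditions, the answer to the question of \cite{BM} is negative throughout the singular regime, although consistent detection is easy there.

\subsection{Related works}

Earlier work on the exact power of efficient tests concerns $t<1$.
Mossel, Sly and Sohn \cite{MSS} showed that cycle counts are optimal in sparse block models below the weak recovery threshold.
For spiked Wigner matrices below the spectral threshold, Moitra and Wein \cite{MoW} derived the optimality of linear spectral statistics among efficient tests from a strengthened low-degree conjecture.
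Nagda and Wein \cite{NW} derived it from the hardness of consistent detection.
For a uniform $\pm1$ signal these results give no gap.
We are not aware of earlier work that determines the best polynomial time error exponent above the threshold.

The closest earlier hardness result is due to Bandeira, Kunisky and Wein \cite{BKW}.
Starting from a spiked Wishart problem, they hide a $\pm1$ vector near the top eigenspace of a GOE matrix.
They deduce that the spectral bound on the SK ground state is conditionally the best one that can be certified.
Our reduction starts from their idea of rotating the input into the eigenbasis of a GOE matrix.
Two further things are needed.
The output must be a graph, and graphs cannot be rotated.
The work on quiet planting in graphs in \cite{BBKMW,KY} relies instead on separate conjectures about the planted graphs.
We must also control the likelihood of the output under $H_1$ to within a factor $e^{\varepsilon n}$, which requires the right profile across the whole spectrum.

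Items 2 and 3 are closer to known results, and they serve as the two benchmarks for item 1.
The largest eigenvalue test was proposed in \cite{BS}, and Montanari and Sen \cite{MS} showed that a semidefinite test reaches the threshold as the degree grows.
For Gaussian matrices, $\Jsp(t)$ is the large deviation cost of suppressing the outlier eigenvalue \cite{Mai}.
Item 3 combines Guerra's bound \cite{Tal11} with the universality of the SK free energy, in the spirit of \cite{CH,DMS}.

\subsection{Organization}

Section \ref{sec:not} fixes notation.
Section \ref{sec:exp} gives the exponents of the likelihood ratio test and of two adaptive tests.
Section \ref{sec:hard} states the coupling, the reduction and the main theorem.
Section \ref{sec:out} outlines the proofs and Section \ref{sec:con} concludes.
Complete proofs are in the appendix.

\section{Definitions and notation}\label{sec:not}

We write $\PP_0$ and $\PP_1$ for the two laws in \eqref{eq:test}, $\PP_\sigma$ for $\PP_1$ given the labels, and $L_n=d\PP_1/d\PP_0$.
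A test is a possibly randomized map $\phi$ to $\{0,1\}$.
Its size is $\PP_0(\phi=1)$ and its type II error is $\beta(\phi)=\PP_1(\phi=0)$.
Passing to the complement of the graph preserves $d$ and $t$, so we assume $p_n>q_n$.

Let $\mathcal S_n$ be the space of symmetric matrices with zero diagonal, with coordinates indexed by pairs $e=\{i,j\}$.
The centered adjacency matrix $Y\in\mathcal S_n$ has entries $Y_{ij}=(A_{ij}-p)/\sqrt d$.
Thus $|Y_e|\le d^{-1/2}$, and $\sqrt n\,Y_e$ takes the two values
\[
z_+=\sqrt{(1-p)/p},\qquad z_-=-\sqrt{p/(1-p)},\qquad\text{where}\quad z_+-z_-=\sqrt{n/d}.
\]
A direct calculation gives
\begin{equation}\label{eq:LR}
\frac{d\PP_\sigma}{d\PP_0}=\prod_{i<j}(1+t\sigma_i\sigma_jY_{ij}).
\end{equation}

A GOE matrix of order $n$ has variance $1/n$ off the diagonal and $2/n$ on it.
We write $W\in\mathcal S_n$ for its off-diagonal part, and set
\begin{equation}\label{eq:SK}
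\mathcal Z_t(y)=2^{-n}\sum_{\sigma\in\{\pm1\}^n}e^{t\sigma'y\sigma/2},\qquad
\mathcal P(t)=\lim_{n\to\infty}\frac1n\E\log\mathcal Z_t(W).
\end{equation}
The limit exists and is given by the Parisi formula \cite{Tal06}.
The semicircle law $\rho$ on $[-2,2]$ satisfies
\begin{equation}\label{eq:sc}
\int\frac{\rho(dy)}{2-y}=1,\qquad\int\log(2-y)\,\rho(dy)=\frac12 .
\end{equation}
For $s\in(0,1)$, let $\pi_s$ be the equal mixture of $N(\sqrt{1-s},s)$ and $N(-\sqrt{1-s},s)$.
Its density $\psi_s$ with respect to $\gamma=N(0,1)$ is given by
\begin{equation}\label{eq:psi}
\log\psi_s(u)=-\frac12\log s-\frac{1-s}{2s}(u^2+1)+\log\cosh\frac{\sqrt{1-s}\,u}{s}.
\end{equation}

We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.
For a matrix $M$, its transpose is $M'$, its largest eigenvalue is $\lambda_1(M)$, and $\|M\|_{\infty\to1}=\max_{x,y\in\{\pm1\}^n}x'My$.
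A standard Gaussian matrix has i.i.d.\ $N(0,1)$ entries.
``With high probability'' means with probability tending to one.
Positive constants $C$ and $c$ may change from line to line.
Algorithms work with real numbers, can draw Gaussian variables and compute eigendecompositions, and may be given parameters such as $p$ that depend on $n$.

\section{Error exponents in the singular regime}\label{sec:exp}

\subsection{Likelihood ratio tests}

We begin with the benchmark that ignores computation.

\begin{theorem}\label{thm:lr}
Suppose $d\to\infty$ and $t>1$.
\begin{enumerate}[(i)]
\item For each fixed $\alpha\in(0,1)$, the most powerful level $\alpha$ test satisfies $-n^{-1}\log\beta\to\Jlr(t)$.
Moreover, for each $\varepsilon>0$, some likelihood ratio test has exponentially small size and $\beta\le e^{-n(\Jlr(t)-\varepsilon)}$.
\item With $\mathrm{KL}$ denoting the Kullback--Leibler divergence,
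\[
\Jlr(t)-\Jsp(t)\ \ge\ \mathrm{KL}(\gamma\,\|\,\pi_{1/t})\ >\ 0 .
\]
\end{enumerate}
\end{theorem}

\subsection{Adaptive tests}

When $d$ grows slowly, nodes of high degree dominate the largest eigenvalue.
We therefore use a statistic that limits the weight of each node.
For a symmetric matrix $y$, define
\[
S(y)=\max\big\{\Tr[(y-2I)\Sigma]:\ \Sigma\succeq0,\ \Sigma_{ii}\le1\text{ for all }i\big\}.
\]

\begin{theorem}\label{thm:adapt}
\begin{enumerate}[(i)]
\item Suppose $d\to\infty$, and let $\phi$ reject when $S(Y)>n/\log d$.
Then the size of $\phi$ tends to zero, and for every $t>1$,
\[
\max_\sigma\PP_\sigma(\phi=0)\le\exp\{-n\Jsp(t)+o(n)\}.
\]
\item If $d\ge n^c$ for some $c>0$, the same holds for the test that rejects when $\lambda_1(Y)>2+1/\log n$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof is unchanged if $S(Y)$ is computed with additive error at most one, which takes polynomial time.
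If the sign of $p_n-q_n$ is unknown, one applies the test to both $Y$ and $-Y$.
Since the size vanishes, the rejection region can be added to that of any test in \cite{BM} without changing its asymptotic level.
\end{remark}

\section{Limits of polynomial time tests}\label{sec:hard}

\subsection{The hardness assumption}

Let $\MM_0$ be the law of a standard Gaussian matrix $X\in\RR^{n\times m}$.
For a unit vector $w\in\RR^m$, let $\MM_{s,w}$ be the law under which the rows of $X$ are i.i.d.\ from the equal mixture of
\[
N\big(\pm\sqrt{1-s}\,w,\ I_m-(1-s)ww'\big).
\]
Each row has law $\pi_s$ along $w$ and is standard Gaussian in the orthogonal directions.
The \emph{$s$-risk} of an algorithm $\chi$ is $\MM_0(\chi=1)+\sup_w\MM_{s,w}(\chi=0)$.

\begin{assumption}\label{ass}
Fix any $c\in(1/2,1)$ and $s\in(0,1)$, and let $m=\lceil n^c\rceil$.
The $s$-risk of every randomized polynomial time algorithm has a positive limit inferior as $n\to\infty$.
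\end{assumption}

This is the detection form, at a fixed separation, of the quadratic sample size barrier conjectured by Davis, D\'iaz and Wang \cite{DDW}.
It is also a basic case of non-Gaussian component analysis, since $\pi_s$ and $\gamma$ share three moments.
It is supported by lower bounds for statistical queries \cite{DKS}, low-degree polynomials \cite{MaW} and sum-of-squares \cite{DKPP}.
Lattice methods solve the noiseless case $s=0$ \cite{ZSWB}, but are not known to tolerate a fixed $s>0$.
Only Theorem \ref{thm:main} uses the assumption.

\subsection{Coupling a Gaussian matrix with a random graph}

Let $f$ be a polynomial with $\int f^2d\rho=1$.
Given a graph and an independent standard Gaussian matrix $G$, one can form $f(Y)G$.
Its columns weight the eigenvectors of $Y$ according to $f$.
The next theorem runs this construction backwards: it starts from the product and builds the graph.

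\begin{theorem}\label{thm:couple}
Suppose $\log n\le m\le d/\log^4n$.
Fix $\varepsilon>0$ and a polynomial $f$ with $\int f^2d\rho=1$.
There is a randomized polynomial time algorithm that maps $X\in\RR^{n\times m}$ to a graph $A$ and a matrix $G\in\RR^{n\times m}$ such that, when $X\sim\MM_0$:
\begin{enumerate}[(i)]
\item $A$ and $G$ are independent, $G$ is standard Gaussian, and the law of $A$ has density $1+o(1)$ with respect to $\PP_0$, uniformly over graphs;
\item $\|X-f(Y)G\|\le\varepsilon\sqrt n$ with high probability.
\end{enumerate}
\end{theorem}

\subsection{The optimal polynomial time exponent}

The coupling gives the following reduction, which is unconditional.

\begin{theorem}\label{thm:red}
Fix $t>1$, $\alpha<1$ and $\varepsilon>0$, and suppose $\log n\le m\le d/\log^4n$.
Let $\phi$ be a test for \eqref{eq:test} with running time $T_n$.
Suppose that for all $n$ in an infinite set $\mathcal N$,
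\[
\PP_0(\phi=1)\le\alpha\qquad\text{and}\qquad\beta(\phi)\le e^{-n(\Jsp(t)+\varepsilon)}.
\]
Then, for a constant $s_0=s_0(t,\varepsilon)\in(0,1)$, there is an algorithm with running time $nT_n+n^{O(1)}$ whose $s_0$-risk tends to zero along $\mathcal N$.
\end{theorem}

We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds and that $d\ge n^c$ for some $c>1/2$.
Fix $t>1$ and $\alpha\in(0,1)$.
Every polynomial time test $\phi$ of asymptotic level $\alpha$ satisfies
\[
\limsup_{n\to\infty}\ -\frac1n\log\beta(\phi)\ \le\ \Jsp(t)\ <\ \Jlr(t).
\]
For both tests in Theorem \ref{thm:adapt}, $-n^{-1}\log\beta(\phi)\to\Jsp(t)$.
\end{theorem}

\begin{remark}
Hardness is needed for only one sequence $m$ with $\log n\le m\le d/\log^4n$.
For constant $p$, it is enough that the mixture be hard to detect from about $m\log^5m$ samples, which is far fewer than $m^2$.
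\end{remark}

\section{Outline of proofs}\label{sec:out}

\subsection{Outline of proof for Theorems \ref{thm:lr} and \ref{thm:adapt}}

Both proofs pass to Gaussian matrices by a Lindeberg argument applied to $e^F$, for a smooth function $F$.
The error is a factor $e^{o(n)}$, so exponents are preserved.
For Theorem \ref{thm:lr}, $F$ is a multiple of $\log\mathcal Z_t$.
For Theorem \ref{thm:adapt}, it is a multiple of a smoothed version of
\[
R(y)=\max_{x\in[-1,1]^n}x'(y-2I)x .
\]
If $R$ is small, then so is $S$, and by duality a principal submatrix on almost all nodes has no outlier.
In the Gaussian model this has probability at most about $e^{-n\Jsp(t)}$.

\subsection{Outline of proof for Theorem \ref{thm:couple}}

With a GOE matrix in place of $Y$, the theorem follows from rotation invariance.
The difficulty is to turn $W$ into a graph without changing $f(W)G$.
Thresholding each entry would change it by a constant fraction of its norm.

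We color the pairs at random and approximate $f$ by a polynomial that is affine in each color class, an idea related to color coding \cite{AYZ}.
We then round one class at a time.
At each stage only $O(nm)$ linear measurements of the class must be preserved, and their design is independent of that class.
Each rounded entry is read off from the exit point of a Gaussian random walk whose steps are steered by the part of the measurements that is still unexplained.
Given the steps so far, that part stays exactly Gaussian.
Hence the steps, and with them the edges, are exactly independent.
This is an algorithmic form of Skorokhod embedding.
Martingale embeddings were used for high-dimensional central limit theorems in \cite{EMZ}.

\subsection{Outline of proof for Theorem \ref{thm:red}}

We choose $f$ with $f(y)^{-2}\approx t(2-y)$.
By \eqref{eq:sc} this accounts for only $1/t$ of the mass of $f^2$.
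The rest is placed next to the edge $y=2$, where it barely changes $f^{-2}$.
The density of $N(0,f(Y)^2)$ at a point near $\sigma\in\{\pm1\}^n$ is then roughly proportional to $e^{t\sigma'Y\sigma/2}$, like the block model likelihood.
Keeping track of the constants, we find that replacing $\MM_0$ by $\MM_{s,w}$ multiplies the probability of a graph by at most about $e^{n\Jsp(t)}L_n$.
A test with a larger exponent therefore almost never accepts.

The coupling has no guarantee under $\MM_{s,w}$, and none is needed.
The algorithm checks whether the coupling worked and counts a failure as evidence for the mixture.

\section{Conclusion}\label{sec:con}

Under Assumption \ref{ass}, and for $d\ge n^c$ with $c>1/2$, we have found the best type II error exponent of polynomial time tests for \eqref{eq:test} at every $t>1$.
The largest eigenvalue attains it, and the likelihood ratio test exceeds it.
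We have not proved hardness for smaller degrees.
The coupling needs $m\ll d$, while the mixture problem is easy when $m\ll\sqrt n$, so sparser graphs seem to require a different starting problem.
It also remains to find the best polynomial time exponent when the level itself is exponentially small.

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Preliminary results}

\subsection{Standard facts}

We use Bernstein's inequality and the following results.
\begin{enumerate}
\item[(F1)] Let $M\in\mathcal S_n$ have i.i.d.\ centered coordinates with variance at most $1/n$, bounded by $d^{-1/2}$, where $d\ge\log^5n$.
Then $\|M\|\le2+Cd^{-1/4}\log n$ with high probability \cite{Vu}.

\item[(F2)] A $K$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\E e^{F-\E F}\le e^{K^2/2}$.
The largest eigenvalue of a GOE matrix is $\sqrt{2/n}$-Lipschitz in this sense and has mean at most $2$ \cite{AGZ,Ver}.
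Both properties persist when a fixed symmetric set of entries is set to zero, the second by Jensen's inequality.

\item[(F3)] Let $m,k\le n$. For a fixed $D\in\RR^{n\times n}$ and a standard Gaussian $G\in\RR^{n\times m}$,
\[
\big\|G'D'DG-\|D\|_F^2I_m\big\|\le C\|D\|^2\sqrt{nm}
\]
with probability at least $1-2e^{-m}$.
A centered Gaussian $n\times k$ matrix whose $nk$ entries have joint covariance $\preceq\delta^2I$ has norm at most $C\delta\sqrt n$ with probability at least $1-2e^{-n}$.
Both statements follow from the usual net argument \cite[Chapter 4]{Ver}.

\item[(F4)] Let $M_e$ be independent centered symmetric matrices of order $N$, with $\|M_e\|\le a$ and $\|\sum_e\E M_e^2\|\le v$.
Then $\PP(\|\sum_eM_e\|\ge u)\le2N\exp\{-u^2/(2v+2au/3)\}$ \cite{Tro}.

\item[(F5)] For vectors $a_i,b_j$ of norm at most one in a Hilbert space, $\sum_{i,j}M_{ij}\langle a_i,b_j\rangle\le2\|M\|_{\infty\to1}$.
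This is Grothendieck's inequality \cite[Section 3.5]{Ver}.

\item[(F6)] Let $X,\tilde X$ be standard Gaussian vectors with coordinatewise correlation $r\in(0,1)$, and let $g,h$ take values in $[0,1]$.
Then $\E g(X)h(\tilde X)\ge\|g\|_{1-r}\|h\|_{1-r}\ge(\E g\,\E h)^{1/(1-r)}$.
This is reverse hypercontractivity \cite{Bor}.

\item[(F7)] For $q\in[0,1]$ and $\xi\sim\gamma$, we have $\mathcal P(t)\le\E\log\cosh(t\sqrt q\,\xi)+t^2(1-q)^2/4$.
This is Guerra's replica symmetric bound \cite[Section 1.3]{Tal11}.
\end{enumerate}

\subsection{Comparison with Gaussian matrices}

\begin{lemma}\label{lem:LR}
If $d\ge4t^2$, then for every graph
\[
\Big|\log L_n-\log\mathcal Z_t(Y)+\frac{t^2}{4}\|Y\|_F^2\Big|\le\frac{t^3}{\sqrt d}\|Y\|_F^2 .
\]
For fixed $u>0$ and large $n$, $\PP_0(|\|Y\|_F^2-n|>un)\le2e^{-cnd}$ with $c=c(u)$.
\end{lemma}

\begin{proof}
Apply $|\log(1+x)-x+x^2/2|\le|x|^3$, valid for $|x|\le1/2$, to each factor of \eqref{eq:LR}.
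The second claim is Bernstein's inequality for $2\sum_eY_e^2$.
This sum has mean $n-1$, variance at most $2n/d$, and terms at most $2/d$.
\end{proof}

Let $W^\sigma\in\mathcal S_n$ have entries $W_{ij}+t\sigma_i\sigma_j/n$.
The next lemma allows $t=0$, in which case $\PP_\sigma=\PP_0$.

\begin{lemma}\label{lem:lind}
Let $1\le K\le\sqrt d$, and let $F:\mathcal S_n\to\RR$ be smooth with $|\partial_e^jF|\le K^j$ for all $e$ and $j=1,2,3$.
If $Y\sim\PP_\sigma$, then
\[
\big|\log\E e^{F(Y)}-\log\E e^{F(W^\sigma)}\big|\le CK^3n/\sqrt d,\qquad C=C(t).
\]
\end{lemma}

\begin{proof}
Freeze all coordinates but $e$, and let $h$ be $e^F$ as a function of that coordinate.
Then $|h^{(2)}(0)|\le2K^2h(0)$ and $|h^{(3)}(x)|\le5K^3e^{K|x|}h(0)$.
By \eqref{eq:LR}, $Y_e$ and $W_e^\sigma$ have the same mean, and both second moments are $1/n+O(1/(n\sqrt d))$.
For $x$ equal to either variable, $\E|x|^3e^{K|x|}\le C/(n\sqrt d)$ and $\E h(x)\ge h(0)e^{-K\E|x|}\ge h(0)/C$.
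By Taylor's formula, each of $\E h(Y_e)$ and $\E h(W^\sigma_e)$ is at most $1+CK^3/(n\sqrt d)$ times the other.
Now exchange the $\binom n2$ coordinates one at a time.
\end{proof}

The next bound is contained in the large deviation principle of \cite{Mai}. We include a short proof.

\begin{lemma}\label{lem:tail}
Let $V$ be a GOE matrix of order $k$, let $v$ be a unit vector, and let $t_k\to\tau>1$.
For every $\eta>0$,
\[
\limsup_{k\to\infty}\frac1k\log\PP\big(\lambda_1(V+t_kvv')\le2+\eta\big)\le-\Jsp(\tau)+\frac{\tau\eta}2 .
\]
\end{lemma}

\begin{proof}
The probability equals $\E[\exp(kt_kv'Vv/2-kt_k^2/4)\,1\{\lambda_1(V)\le2+\eta\}]$.
It does not depend on $v$, so we may average over $v$ uniform on the sphere.
For $M\succ0$, the inequality $u\ge1+\log u$ gives
\[
\E_ve^{-k\,v'Mv/2}\le e^{-k/2}\E_v(v'Mv)^{-k/2}=e^{-k/2}(\det M)^{-1/2}.
\]
The identity here is the Gaussian integral in polar coordinates.
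Take $M=t_k(\theta I-V)$ with $\theta>2+\eta$, and put $h(y)=\log(\theta-\min(y,2+\eta))$.
The probability is then at most
\[
\exp\Big\{k\Big(\frac{t_k\theta}{2}-\frac{t_k^2}{4}-\frac12-\frac12\log t_k\Big)\Big\}\,\E e^{-\Tr h(V)/2}.
\]
Since $h$ is Lipschitz, $\Tr h(V)$ is an $O(1)$-Lipschitz function of standard Gaussian variables.
By (F2) and the semicircle law, the last expectation is $\exp\{-\frac k2\int h\,d\rho+o(k)\}$.
By \eqref{eq:sc}, $\int h\,d\rho\ge1/2$. Let $\theta\downarrow2+\eta$.
\end{proof}

\subsection{Quadratic forms on the cube}

For $b\ge4$ and $y\in\mathcal S_n$, let
\[
F_b(y)=\log\int_{[-1,1]^n}e^{b\,x'(y-2I)x}\,2^{-n}dx .
\]
Part (ii) of the next lemma uses the truncation argument of Charikar and Wirth \cite{CW}.

\begin{lemma}\label{lem:cube}
\begin{enumerate}[(i)]
\item On $\mathcal S_n$ we have $bR/4-2n\log b\le F_b\le bR$, and $|\partial_e^jF_b|\le(4b)^j$ for $j=1,2,3$.
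\item For every symmetric $y$ and $K\ge1$,
\[
0\le R(y)\le S(y)\le K^2R(y)+Ce^{-K^2/4}\|y-2I\|_{\infty\to1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The upper bound is clear, and the derivatives are cumulants of the variable $2bx_ix_j\in[-2b,2b]$.
Let $x^*$ attain $R(y)$ and put $\eta=b^{-1/2}\le1/2$.
Restrict the integral to $(1-\eta)x^*+\eta[-1,1]^n$ and apply Jensen's inequality.
Since $\Tr y=0$, this gives $F_b\ge n\log\eta+b(1-\eta)^2R-\frac23b\eta^2n$, which implies the lower bound.

(ii) The first two inequalities follow by taking $x=0$ and $\Sigma=xx'$.
Let $M=y-2I$, let $\Sigma$ attain $S(y)$, and let $\xi\sim N(0,\Sigma)$.
Clip each coordinate of $\xi$ to $[-K,K]$ to obtain $\bar\xi$. Then
\[
S(y)=\E\,\bar\xi'M\bar\xi+\E\,(\xi-\bar\xi)'M(\xi+\bar\xi).
\]
The first term is at most $K^2R(y)$.
For the second, apply (F5) in $L^2$, where $\xi_i-\bar\xi_i$ has norm at most $2e^{-K^2/4}$ and $\xi_j+\bar\xi_j$ has norm at most $2$.
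\end{proof}

\subsection{Multilinear Chebyshev polynomials}

Fix an integer $B$, and give each pair an independent uniform color in $\{1,\dots,B\}$.
For $y\in\mathcal S_n$, let $y_b$ retain the entries of color $b$ and be zero elsewhere.
Define $U_0=1$, $U_1(x)=x$ and $U_{k+1}=xU_k-U_{k-1}$.
For a polynomial $f=\sum_kc_kU_k$, put
\[
\tilde f(y)=\sum_kc_k\sum_{b_1,\dots,b_k\text{ distinct}}y_{b_1}\cdots y_{b_k},
\]
where the empty product is $I$. This matrix is an affine function of each $y_b$.

\begin{lemma}\label{lem:multi}
Let $y$ be either $W$ or $Y\sim\PP_0$, independent of the coloring, and let $d\to\infty$.
The empirical spectral distribution of $y$ converges to $\rho$ in probability.
With high probability, $\|f(y)-\tilde f(y)\|_F\le C_f\sqrt{n/B}$, where $C_f$ depends only on $f$.
\end{lemma}

\begin{proof}
In both cases $\E y_e=0$, $\E y_e^2=1/n$ and $\E|y_e|^j\le C_jn^{-1}d^{1-j/2}$ for $j\ge2$.
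Expand $n^{-1}\E\Tr(y_{b_1}\cdots y_{b_k})$ over closed walks.
A walk contributes only if it uses each of its edges at least twice.
Walks with $v$ vertices and $\ell$ distinct edges contribute $O(n^{v-1-\ell}d^{\ell-k/2})$ in total, and $v-1\le\ell\le k/2$.
So only trees with every edge used exactly twice survive.
The two uses of an edge must carry the same color, and each edge gives a factor $1/B$.
The limit is therefore $B^{-k/2}$ times the number of noncrossing pairings of $\{1,\dots,k\}$ that pair equal colors.
The variance is $O(1/n)$, because only pairs of walks sharing an edge contribute to it, and their union is connected.
Summing over colors gives the semicircle law.

These limits are the moments $\langle\Omega,a_{b_1}\cdots a_{b_k}\Omega\rangle$ on the full Fock space over $\RR^B$ \cite[Chapter 5]{AGZ}.
Here $\Omega$ is the vacuum, $a_b=B^{-1/2}(l_b+l_b^*)$, and $l_b$ is left tensor multiplication by the basis vector $e_b$.
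For distinct colors, $a_{b_1}\cdots a_{b_k}\Omega=B^{-k/2}e_{b_1}\otimes\dots\otimes e_{b_k}$.
The recursion for $U_k$ gives $U_k(\sum_ba_b)\Omega=B^{-k/2}(\sum_be_b)^{\otimes k}$.
Hence $n^{-1}\|U_k(y)-\tilde U_k(y)\|_F^2$ converges in probability to the fraction of color sequences of length $k$ that contain a repetition.
This fraction is at most $\binom k2/B$. The triangle inequality finishes the proof.
\end{proof}

\subsection{Rounding Gaussian variables to edges}

Put $\Delta=n^{-10}$.
Start a walk at $0$ with i.i.d.\ $N(0,\Delta)$ steps.
Stop it when it leaves $(z_-,z_+)$ or after $\lceil n^{11}/d\rceil\lceil\log^2n\rceil$ steps, whichever comes first.
Let $\omega$ be its final position and let $\tau$ be $\Delta$ times the number of steps.
Set $z=z_+$ if $\omega\ge z_+$ and $z=z_-$ otherwise, and put $\tilde p=\PP(z=z_+)$.

\begin{lemma}\label{lem:walk}
We have $\tau\le C(n/d)\log^2n$, $\E\tau\to1$, and $\PP(|\omega-z|>n^{-4})\le e^{-c\log^2n}$ for large $n$.
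The density of $\mathcal G_1(n,\tilde p)$ with respect to $\mathcal G_1(n,p)$ is $1+O(1/n)$, uniformly over graphs.
\end{lemma}

\begin{proof}
The bound on $\tau$ holds by definition.
The sum of $\lceil n^{11}/d\rceil$ consecutive steps has variance at least $(z_+-z_-)^2$.
Each such batch therefore causes an exit with conditional probability at least $0.3$.
So the walk fails to exit with probability at most $0.7^{\log^2n}$.
The chance that some step exceeds $n^{-4}$ in absolute value is at most $e^{-n}$.
This proves the tail bound.

In all cases $|\omega-z|$ is at most $\sqrt n$ plus the largest absolute step, so $\E(\omega-z)^2\le2n^{-8}$ for large $n$.
Optional stopping gives $\E\omega=0$ and $\E\omega^2=\E\tau$.
Since $\E z=(\tilde p-p)(z_+-z_-)$, we get $|\tilde p-p|\le Cn^{-4}$.
It follows that $\E z^2\to1$, and hence $\E\tau\to1$.
Finally $\min(p,1-p)\ge1/n$, so each pair contributes a factor $1+O(n^{-3})$ to the density.
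\end{proof}

\begin{lemma}\label{lem:round}
Fix $K,\varepsilon>0$ and suppose $1\le m\le d/\log^4n$.
Let $\mathcal E$ be a fixed set of pairs and let $H$ be a fixed $n\times k$ matrix with $k\le n$.
Let $W_{\mathcal E}\in\mathcal S_n$ have i.i.d.\ $N(0,1/n)$ coordinates on $\mathcal E$ and zeros elsewhere.
A randomized polynomial time algorithm maps $(W_{\mathcal E},H)$ to a matrix $Y_{\mathcal E}\in\mathcal S_n$ supported on $\mathcal E$, with the following properties.
\begin{enumerate}[(i)]
\item For every $H$, the coordinates of $\sqrt n\,Y_{\mathcal E}$ on $\mathcal E$ are i.i.d.\ copies of $z$.
\item If $\|H\|^2\le Kn$ and each row of $H$ has squared norm at most $Km$, then $\|(W_{\mathcal E}-Y_{\mathcal E})H\|\le\varepsilon\sqrt n$ with probability $1-o(1)$, uniformly in $\mathcal E$ and $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify $n\times k$ matrices with vectors in $\RR^{nk}$.
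For $e=\{i,j\}\in\mathcal E$, let $u_e$ be $n^{-1/2}D_eH$, where $D_e$ has ones at $(i,j)$ and $(j,i)$ and zeros elsewhere.
Put $\Gamma=\sum_eu_eu_e'$, so that $W_{\mathcal E}H\sim N(0,\Gamma)$.
Let $\delta>0$ be a small constant.

\emph{The algorithm.}
Draw $\zeta\sim N(0,\delta^2I)$ and initialize
\[
x=W_{\mathcal E}H+\zeta,\qquad\Sigma=\Gamma+\delta^2I .
\]
Take the pairs $e\in\mathcal E$ in order.
For each, run a walk with the stopping rule above, generating every step as follows.
If $\Sigma-\Delta u_eu_e'\succ0$, draw the step
\begin{equation}\label{eq:step}
\xi\sim N\big(\Delta\,u_e'\Sigma^{-1}x,\ \Delta-\Delta^2u_e'\Sigma^{-1}u_e\big),
\end{equation}
and replace $(x,\Sigma)$ by $(x-\xi u_e,\ \Sigma-\Delta u_eu_e')$.
Otherwise declare a breakdown, and draw this and all later steps independently from $N(0,\Delta)$.
The walk for $e$ yields $(\omega_e,\tau_e,z_e)$. The output has coordinates $z_e/\sqrt n$.

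\emph{Proof of (i).}
The matrix $\Sigma$, the current pair and the occurrence of a breakdown are functions of the past steps.
We claim that, until a breakdown, $x\sim N(0,\Sigma)$ given the past steps.
This holds initially.
Suppose it holds now.
If $\xi_0\sim N(0,\Delta)$ and $x_0\sim N(0,\Sigma-\Delta u_eu_e')$ are independent, then $\xi_0u_e+x_0\sim N(0,\Sigma)$.
Moreover, \eqref{eq:step} is the conditional law of $\xi_0$ given that this sum equals $x$.
Thus, given the past steps, $(\xi,x-\xi u_e)$ has the law of $(\xi_0,x_0)$.
This proves the claim, and it shows that each step is $N(0,\Delta)$ given the earlier ones.
The steps are therefore i.i.d., and the triples $(\omega_e,\tau_e,z_e)$ are i.i.d.\ copies of $(\omega,\tau,z)$.

\emph{Proof of (ii).}
We have $|u_e|^2\le2Km/n$.
For any coefficients $a_e$ we also have $|\sum_ea_eu_e|^2\le2|a|^2\|H\|^2/n$, so $\|\Gamma\|\le2K$.
Apply (F4) to $(\tau_e-\E\tau)u_eu_e'$.
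By Lemma \ref{lem:walk}, $\tau_e|u_e|^2\le Cm\log^2n/d\le C/\log^2n$, with $C=C(K)$.
Hence the terms have norm at most $C/\log^2n$, and
\[
\sum_e\E[\tau_e^2]\,|u_e|^2u_eu_e'\preceq\frac{C\,\E\tau}{\log^2n}\,\Gamma .
\]
The dimension is at most $n^2$ and $\E\tau\to1$. So with high probability
\begin{equation}\label{eq:budget}
\Big\|\sum_e(1-\tau_e)u_eu_e'\Big\|<\delta^2 .
\end{equation}

The event \eqref{eq:budget} is determined by the steps.
On it, the matrix $\Sigma_*=\delta^2I+\sum_e(1-\tau_e)u_eu_e'$ satisfies $0\prec\Sigma_*\preceq2\delta^2I$.
Every matrix tested by the algorithm dominates $\Sigma_*$, so there is no breakdown.
The final vector $x_*$ is then $N(0,\Sigma_*)$ given the steps, and
\[
(W_{\mathcal E}-Y_{\mathcal E})H=x_*-\zeta+\sum_e(\omega_e-z_e)u_e .
\]
By (F3), the first two terms have operator norm at most $C\delta\sqrt n$ with high probability, where $C$ is absolute.
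By Lemma \ref{lem:walk} and $\|\Gamma\|\le2K$, the third has Frobenius norm $O(n^{-3})$ with high probability.
Take $\delta$ to be a small multiple of $\varepsilon$.
\end{proof}

\subsection{The spectral profile}

\begin{lemma}\label{lem:f}
For $t>1$ and $\eta>0$ there are a polynomial $f$ and a number $\eta_1\in(0,1)$ such that
\[
\int f^2d\rho=1,\qquad\int\log f\,d\rho>-\frac12\log t-\frac14-\eta,
\]
and such that $f(y)>0$ and $f(y)^{-2}>t(2-y)-\eta$ for $|y|\le2+\eta_1$.
\end{lemma}

\begin{proof}
By \eqref{eq:sc}, there is $\theta>2$ with $\int\log(\theta-y)\rho(dy)<1/2+\eta$.
On $[-2,2]$, define $f_0>0$ by
\[
f_0(y)^2=\frac1{t(\theta-y)}+a\,\big(\eta-t(2-y)\big)_+ .
\]
The first term has $\rho$-integral less than $1/t<1$, so some $a>0$ gives $\int f_0^2d\rho=1$.
The first term alone gives the strict bound on $\int\log f_0\,d\rho$.
Where the second term vanishes, $f_0^{-2}=t(\theta-y)>t(2-y)-\eta$.
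Elsewhere $t(2-y)-\eta<0<f_0^{-2}$.
Approximate $f_0$ uniformly by a polynomial and rescale it so that $\int f^2d\rho=1$.
The strict inequalities survive, and the pointwise ones extend to a slightly larger interval by continuity.
\end{proof}

\section{Proofs of main results}

\subsection{Proof of Theorem \ref{thm:lr}}

(i) The derivatives of $\log\mathcal Z_t$ in one coordinate are cumulants of $t\sigma_i\sigma_j$.
So Lemma \ref{lem:lind} applies under $\PP_0$ to $F=a\log\mathcal Z_t$, for $|a|\le1$, with $K=2t$.
As a function of standard Gaussian variables, $\log\mathcal Z_t(W)$ is $t\sqrt{n/2}$-Lipschitz. With (F2), this gives
\[
\log\E_{\PP_0}\exp\{a(\log\mathcal Z_t(Y)-n\mathcal P(t))\}\le a^2t^2n/4+o(n).
\]
Use Markov's inequality with small $a$ of either sign, and then Lemma \ref{lem:LR}.
For each $\varepsilon>0$ we obtain $c>0$ such that, for large $n$,
\[
\PP_0\big(|n^{-1}\log L_n+\Jlr(t)|>\varepsilon\big)\le e^{-cn}.
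\]
Recall that $\beta(\phi)=\E_{\PP_0}[L_n(1-\phi)]$.
The test that rejects when $L_n>e^{-n(\Jlr(t)-\varepsilon)}$ therefore has size at most $e^{-cn}$ and type II error at most $e^{-n(\Jlr(t)-\varepsilon)}$.
Conversely, every level $\alpha$ test has $\beta\ge(1-\alpha-e^{-cn})e^{-n(\Jlr(t)+\varepsilon)}$.

(ii) Put $q=1-1/t$. Integrating \eqref{eq:psi} against $\gamma$ with $s=1/t$ gives
\[
-\mathrm{KL}(\gamma\,\|\,\pi_{1/t})=\tfrac12\log t-(t-1)+\E\log\cosh(t\sqrt q\,\xi).
\]
By (F7), $\mathcal P(t)\le t-\frac34-\frac12\log t-\mathrm{KL}(\gamma\,\|\,\pi_{1/t})$.
The divergence is positive because the fourth moment of $\pi_{1/t}$ is $3-2q^2\ne3$.
\qed

\subsection{Proof of Theorem \ref{thm:adapt}}

\textbf{Step 1: the size.}
For the eigenvalue test this is (F1).
For the semidefinite test, take $b=d^{1/10}$ and $F=b^{-2}F_b$.
Since $F_b\le bR\le bn(\lambda_1-2)_+$, (F2) gives $\E e^{F(W)}\le1+e^{n/b^2}$.
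Apply Lemma \ref{lem:lind} with $K=4b$, noting that $b^3/\sqrt d=b^{-2}$.
We get $\E_{\PP_0}e^{F(Y)}\le e^{Cn/b^2}$.
As $n/b^2\to\infty$, Markov's inequality shows that $F_b(Y)\le(C+1)n$ with high probability.
By Lemma \ref{lem:cube}(i), it follows that $R(Y)\le Cnd^{-1/10}\log d$.

For sign vectors $x$ and $y$, the sum $x'Yy$ has variance at most $2n$ and independent terms bounded by $2/\sqrt d$.
Bernstein's inequality gives $\PP_0(x'Yy>4n)\le e^{-3n}$ for large $n$.
So $\|Y-2I\|_{\infty\to1}\le6n$ with high probability.
Lemma \ref{lem:cube}(ii) with $K^2=\log d$ now gives $S(Y)\le Cnd^{-1/10}\log^2d=o(n/\log d)$.

\smallskip\noindent\textbf{Step 2: passing to the Gaussian model.}
When either test accepts, $R(Y)\le\varepsilon_nn$ for a deterministic sequence $\varepsilon_n\to0$.
Fix $b\ge4$ and $\delta>0$, and put $F=-b^{-1/2}F_b$.
By Lemmas \ref{lem:cube}(i) and \ref{lem:lind}, uniformly in $\sigma$,
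\begin{align*}
\PP_\sigma(R(Y)\le\varepsilon_nn)&\le e^{\sqrt b\,\varepsilon_nn}\E e^{F(Y)}\le e^{o(n)}\E e^{F(W^\sigma)}\\
&\le e^{o(n)+2nb^{-1/2}\log b}\Big[\PP(R(W^\sigma)\le\delta n)+e^{-\sqrt b\,\delta n/4}\Big].
\end{align*}
The law of $R(W^\sigma)$ does not depend on $\sigma$.
Letting $n\to\infty$ and then $b\to\infty$, we see that it suffices to prove
\begin{equation}\label{eq:goal}
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac1n\log\PP(R(W^\sigma)\le\delta n)\le-\Jsp(t).
\end{equation}

\smallskip\noindent\textbf{Step 3: proof of \eqref{eq:goal}.}
Add an independent diagonal to $W^\sigma$ so that the result $V$ is a GOE matrix plus $t\sigma\sigma'/n$.
By (F2), for large $n$ and a suitable $C=C(t)$, we have $\|V\|\le C$ and $\sum_i|V_{ii}|\le\delta n$ outside an event of probability at most $e^{-n\Jsp(t)}$.
Off that event, $R(W^\sigma)\le\delta n$ implies $R(V)\le2\delta n$.
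Lemma \ref{lem:cube}(ii) then gives $S(V)\le n(2\delta K^2+Ce^{-K^2/4})$.
Given a small $\eta>0$, choose $K$ large and then $\delta$ small so that this is at most $\eta^2n$.

By semidefinite duality, there is a diagonal $D\succeq0$ with $V-2I\preceq D$ and $\Tr D\le\eta^2n$.
At most $\eta n$ entries of $D$ exceed $\eta$.
Hence some principal submatrix $V_\Lambda$ of order $k=\lceil(1-\eta)n\rceil$ has $\lambda_1(V_\Lambda)\le2+\eta$.
For fixed $\Lambda$, the matrix $\sqrt{n/k}\,V_\Lambda$ is a GOE matrix of order $k$ with a spike of strength $t\sqrt{k/n}$.
By Lemma \ref{lem:tail} and a union bound, such a set $\Lambda$ exists with probability at most
\[
\binom nk\exp\big\{-k\Jsp(t\sqrt{1-\eta})+C\eta n+o(n)\big\}.
\]
Letting $\eta\downarrow0$ proves \eqref{eq:goal}.
\qed

\subsection{Proof of Theorem \ref{thm:couple}}

The assumptions imply $m\to\infty$, $m=o(n)$ and $d\ge\log^5n$.

\smallskip\noindent\textbf{Step 1: rotation.}
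Draw a GOE matrix $V_0$ and a standard Gaussian $G_0\in\RR^{n\times m}$, independently of each other and of $X$.
Put $X_0=f(V_0)G_0$.
Both $X$ and $X_0$ have full rank almost surely.
Write $X=\Pi(X'X)^{1/2}$ and $X_0=\Pi_0(X_0'X_0)^{1/2}$, where $\Pi$ and $\Pi_0$ have orthonormal columns.
Draw $O$ uniformly from the orthogonal matrices with $O\Pi_0=\Pi$, and set
\[
V=OV_0O',\qquad G=OG_0 .
\]
The frame $\Pi$ is uniform and independent of $(V_0,G_0)$.
So $O$ is Haar distributed and independent of $(V_0,G_0)$.
Therefore $V$ is a GOE matrix, $G$ is standard Gaussian, and they are independent.

We have $n^{-1}\|f(V_0)\|_F^2\to\int f^2d\rho=1$ in probability, and $\|V_0\|\le3$ with high probability.
By (F3), both $\|X'X/n-I_m\|$ and $\|X_0'X_0/n-I_m\|$ tend to zero in probability.
Since $f(V)G=\Pi(X_0'X_0)^{1/2}$, the same holds for $n^{-1/2}\|X-f(V)G\|$.
Let $W$ be the off-diagonal part of $V$.
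As $\|V-W\|\to0$ in probability and $\|G\|\le2\sqrt n$ with high probability,
\begin{equation}\label{eq:rot}
n^{-1/2}\|X-f(W)G\|\to0\quad\text{in probability}.
\end{equation}

\smallskip\noindent\textbf{Step 2: rounding the color classes.}
Draw an independent coloring with $B$ colors, where $B$ is a constant with $C_f/\sqrt B\le\varepsilon/8$.
Put $y^{(0)}=W$.
For $b=1,\dots,B$, we obtain $y^{(b)}$ from $y^{(b-1)}$ by replacing its block $W_b$ of color $b$ with a rounded block $Y_b$.
Since $\tilde f$ is affine in that block, any such replacement satisfies
\begin{equation}\label{eq:affine}
\tilde f(y^{(b-1)})-\tilde f(y^{(b)})=\sum_{j=1}^NP_j(W_b-Y_b)Q_j .
\end{equation}
Here $N$ depends only on $f$ and $B$, and $P_j,Q_j$ are constant multiples of products of the other current blocks.
We produce $Y_b$ by applying Lemma \ref{lem:round} to $W_b$, with
\[
H=[\,Q_1G,\dots,Q_NG\,]
\]
and an accuracy $\varepsilon_1$ chosen below.
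Finally we put $Y=y^{(B)}$, and let $A$ have an edge wherever $\sqrt n\,Y_e=z_+$.

We claim that at each stage, given the coloring, $G$ and all coordinates of $y^{(b)}$ are independent.
We claim also that the coordinates are copies of $z/\sqrt n$ on colors up to $b$ and are $N(0,1/n)$ on the other colors.
This holds for $b=0$.
For the induction step, condition on the coloring, on $G$ and on the blocks other than $W_b$.
Then $H$ is fixed and $W_b$ is still Gaussian.
By Lemma \ref{lem:round}(i), the coordinates of $Y_b$ are conditionally i.i.d.\ copies of $z/\sqrt n$.
This proves the claim.
Thus $A\sim\mathcal G_1(n,\tilde p)$, and $A$, $G$ and the coloring are independent.
Part (i) follows from Lemma \ref{lem:walk}.
In particular, statements that hold with high probability under $\PP_0$ also hold for $A$.

\smallskip\noindent\textbf{Step 3: the error.}
By (F1) and (F2), all blocks $W_b$ and $Y_b$ have norm at most $3$ with high probability.
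Then $\|P_j\|$ and $\|Q_j\|$ are bounded in terms of $f$ and $B$.
The matrix $Q_j$ is independent of $G$, so each row of $Q_jG$ is conditionally $N(0,vI_m)$ for some $v\le\|Q_j\|^2$.
Since $m\ge\log n$, a chi-square tail bound shows that all rows of $H$ have squared norm at most $Km$ with high probability, for some $K=K(f,B)$.
Also $\|H\|^2\le Kn$ with high probability, and $Nm\le n$ for large $n$.
Lemma \ref{lem:round}(ii) and \eqref{eq:affine} give, with high probability,
\[
\|(\tilde f(W)-\tilde f(Y))G\|\le C(f,B)\,\varepsilon_1\sqrt n\le\varepsilon\sqrt n/4,
\]
where the last inequality fixes $\varepsilon_1$.

For $y\in\{W,Y\}$, the matrix $D=f(y)-\tilde f(y)$ is independent of $G$ and has bounded norm with high probability.
By (F3) and Lemma \ref{lem:multi}, $\|DG\|^2\le\|D\|_F^2+o(n)\le(\varepsilon/4)^2n$ with high probability.
These three bounds and \eqref{eq:rot} prove part (ii).
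\qed

\subsection{Proof of Theorem \ref{thm:red}}

In this proof $C$ depends only on $t$, and $n\to\infty$ along $\mathcal N$.
Let $\eta\in(0,1/2)$ be a small constant, and put $s=\eta^2$.
Take $f$ and $\eta_1$ from Lemma \ref{lem:f}.

\smallskip\noindent\textbf{Step 1: one trial.}
Given $X$, run the algorithm of Theorem \ref{thm:couple} with accuracy $\eta^3$ to obtain $(A,G)$.
Then run $\phi$ on $A$ with fresh randomness.
We say that the trial \emph{passes} if all of the following hold:
\begin{enumerate}[(a)]
\item $\|X-f(Y)G\|\le\eta^3\sqrt n$ and $\|X'X/n-I_m\|\le\eta^3$;
\item $\|Y\|\le2+\eta_1$, $\ \|Y\|_F^2\le(1+\eta)n$, and $n^{-1}\log\det f(Y)\ge-\frac12\log t-\frac14-\eta$;
\item $\phi(A)=0$.
\end{enumerate}
Conditions (a) and (b) can be checked in polynomial time.
Under $\MM_0$, (a) holds with high probability by Theorem \ref{thm:couple} and (F3).
So does (b), by (F1) and Lemmas \ref{lem:LR}, \ref{lem:multi} and \ref{lem:f}. Hence
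\begin{equation}\label{eq:null}
\MM_0(\text{pass})\ge1-\alpha-o(1).
\end{equation}

\smallskip\noindent\textbf{Step 2: change of measure.}
Fix a unit vector $w$, and put $\Psi(x)=\prod_i\psi_s(x_i)$ for $x\in\RR^n$.
The density of $\MM_{s,w}$ with respect to $\MM_0$ is $\Psi(Xw)$. So
\[
\MM_{s,w}(\text{pass})=\E_{\MM_0}\big[\Psi(Xw)\,1\{\text{pass}\}\big].
\]
Put $\tilde x=f(Y)Gw$ and $\mathcal K=\{x\in\RR^n:\,(1-2\eta)\sqrt n\le|x|\le(1+2\eta)\sqrt n\}$.
Under (a), both $Xw$ and $\tilde x$ lie in $\mathcal K$, and $|Xw-\tilde x|\le\eta^3\sqrt n$.
By \eqref{eq:psi}, $|\nabla\log\Psi(x)|\le(|x|+\sqrt n)/s$, which is at most $3\sqrt n/\eta^2$ on the ball of radius $2\sqrt n$. Therefore
\begin{equation}\label{eq:change}
\MM_{s,w}(\text{pass})\le e^{3\eta n}\,\E_{\MM_0}\big[\Psi(\tilde x)\,1\{\tilde x\in\mathcal K\}\,1\{\text{(b) and (c) hold}\}\big].
\end{equation}
The right side involves only $A$, $G$ and the randomness of $\phi$.

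\smallskip\noindent\textbf{Step 3: comparison with the block model likelihood.}
Fix a graph $A$ satisfying (b).
By Theorem \ref{thm:couple}(i), the conditional law of $\tilde x$ is exactly $N(0,f(Y)^2)$. Hence
\[
\E\big[\Psi(\tilde x)1\{\tilde x\in\mathcal K\}\,\big|\,A\big]
=\frac1{\det f(Y)}\int_{\mathcal K}\exp\Big\{\frac{|x|^2}{2}-\frac{x'f(Y)^{-2}x}{2}\Big\}\,\pi_s^{\otimes n}(dx).
\]
By (b) and Lemma \ref{lem:f}, $f(Y)^{-2}\succeq(2t-\eta)I-tY$.
With the determinant bound in (b), the last display is at most
\begin{equation}\label{eq:mid}
\exp\Big\{n\Big(\frac12\log t+\frac34-t+C\eta\Big)\Big\}\int e^{t\,x'Yx/2}\,\pi_s^{\otimes n}(dx).
\end{equation}
In the integral, write $x=\sqrt{1-\eta^2}\,\sigma+\eta\xi$, with $\sigma$ uniform on $\{\pm1\}^n$ and $\xi$ an independent standard Gaussian vector.
Since $\|Y\|\le3$, we have $x'Yx\le\sigma'Y\sigma+C\eta(n+|\xi|^2)$.
For small $\eta$ the integral is therefore at most $e^{C\eta n}\mathcal Z_t(Y)$.
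By Lemma \ref{lem:LR} and (b), $\mathcal Z_t(Y)\le e^{n(t^2/4+C\eta)}L_n(A)$ for large $n$.
In view of \eqref{eq:J}, the quantity \eqref{eq:mid} is thus at most
\[
e^{n(\Jsp(t)+C\eta)}\,L_n(A).
\]
Insert this in \eqref{eq:change} and use the density bound of Theorem \ref{thm:couple}(i):
\[
\MM_{s,w}(\text{pass})\le2e^{n(\Jsp(t)+C\eta)}\,\E_{\PP_0}[L_n(1-\phi)]=2e^{n(\Jsp(t)+C\eta)}\beta(\phi).
\]
We now fix $\eta$ so small that $C\eta\le\varepsilon/2$. Then
\begin{equation}\label{eq:alt}
\sup_w\MM_{s,w}(\text{pass})\le2e^{-\varepsilon n/2}.
\end{equation}

\smallskip\noindent\textbf{Step 4: amplification.}
We repeat the trial on noisy copies of the input, a device also used in \cite{NW}.
Put $s_0=s/2$ and $r=\sqrt{(1-s)/(1-s_0)}<1$.
Given $X$, form
\[
X^{(j)}=rX+\sqrt{1-r^2}\,\Xi^{(j)},\qquad j=1,\dots,n,
\]
with independent standard Gaussian matrices $\Xi^{(j)}$.
Run an independent trial on each copy, and output $0$ if and only if some trial passes.

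If $X\sim\MM_{s_0,w}$, then each $X^{(j)}$ has law $\MM_{s,w}$.
By \eqref{eq:alt}, the error probability is at most $2ne^{-\varepsilon n/2}$.

If $X\sim\MM_0$, let $\mathcal B$ be the set of inputs for which the first trial passes with conditional probability at most $n^{-1/2}$.
Apply (F6) with $g=1_{\mathcal B}$, and with $h$ equal to the probability that a trial on a given matrix passes.
By \eqref{eq:null},
\[
n^{-1/2}\ge\E\big[1_{\mathcal B}(X)\,h(X^{(1)})\big]\ge\big\{\MM_0(\mathcal B)\,(1-\alpha-o(1))\big\}^{1/(1-r)} .
\]
So $\MM_0(\mathcal B)\to0$.
For $X\notin\mathcal B$, all $n$ trials fail with probability at most $e^{-\sqrt n}$.
The $s_0$-risk therefore tends to zero.
\qed

\subsection{Proof of Theorem \ref{thm:main}}

Choose $c_0$ with $1/2<c_0<\min(c,1)$, and put $m=\lceil n^{c_0}\rceil$.
Then $\log n\le m\le d/\log^4n$ for large $n$.
Suppose the limit superior exceeded $\Jsp(t)$.
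Then $\phi$ would satisfy the hypotheses of Theorem \ref{thm:red} along a subsequence, with level $(1+\alpha)/2$ and some $\varepsilon>0$.
The resulting polynomial time algorithm would contradict Assumption \ref{ass}.
The strict inequality is Theorem \ref{thm:lr}(ii).
The last claim follows by combining the upper bound with Theorem \ref{thm:adapt}.
\qed

\end{document}
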